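\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\begin{center}
{\Large\bf Uniform Saddlepoint Expansions for the False Detection Probability of Moving Window Charts in Exponential Families}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
ABSTRACT
\end{center}
\begin{quote}
For a moving average chart of width $w$ in an exponential family, we give an explicit formula for the probability that the first false alarm occurs at a given time $t\le w+1$. Its relative error is $O(1/w)$, uniformly in $t$ and in the control limit, from the central limit range through large deviations. The formula is then continued to an expansion of any order. For the false detection probability (FDP) over longer horizons, the additional relative error is of the order of the FDP of one window. This is exponentially small in the regime of Wu (2022), where we obtain a complete expansion in powers of $1/w$ that is uniform over all horizons. The adjusted signed likelihood ratio chart and lattice data are also covered. Exponential and chi-square observations serve as examples.
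\end{quote}

\noindent{\bf Key Words:} False detection probability; Moving sum; Scan statistic; Adjusted signed likelihood ratio; Saddlepoint approximation; Spitzer's lemma.

\section{Introduction}
Let $X_i$, $i\in\mathbb Z$, be independent observations with baseline density $f_0$. A transient signal is a stretch of $L$ observations with density $f_\theta(x)=f_0(x)\exp(\theta x-c(\theta))$, $\theta>0$. We assume that $c$ is finite on an open interval $\Theta\ni0$, and standardize so that $c'(0)=0$ and $c''(0)=1$. Until Section 3.3 we also assume Cram\'er's condition $\limsup_{|t|\to\infty}|E_0e^{itX_1}|<1$, which holds for every Lebesgue density. The moving average (MA) chart stops at
\[
\tau_{MA}=\inf\{t\ge1:\bar X_{t;w}>h\},\qquad \bar X_{t;w}=\frac1w\sum_{i=t-w+1}^tX_i .
\]
Its false detection probability (FDP) is $P_0^*(\tau_{MA}\le L)$, where under $P_0^*$ all observations follow $f_0$.

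Theorems 1 and 2 of Wu (2022) approximate the FDP of this chart and of the adjusted signed likelihood ratio chart as $w\to\infty$ with $h$ tending to a positive constant. No error bound is given there. For fixed $h$, first order asymptotics go back to Koml\'os and Tusn\'ady (1975); see also Kozlov (2002) and Piterbarg and Kozlov (2003). Apart from special cases such as Bernoulli trials (Arratia, et al. (1990)), the sharpest result we know is Theorem 2.1 of Fang and Siegmund (2016). For lattice data, or when a power of the characteristic function is integrable, it gives a Poisson approximation with relative error
\begin{equation}\label{FS}
O\left(\frac{(\ln w)^2}{w}+\frac{\min(\ln w,\ln L)}{L}\right),
\end{equation}
with a constant depending on $h$. Control charts are usually run with $h\sqrt w$ near 3, so uniformity as $h\to0$ matters. In that direction there are first order moderate deviation results (Chan and Lai (2006)), the exact formulas of Slepian (1961) and Shepp (1971) for the limiting Gaussian process, and discrete time corrections of these formulas, assessed numerically by Noonan and Zhigljavsky (2019).

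In Section 2, we prove a single formula for the probabilities $P_0^*(\tau_{MA}=t)$, $1\le t\le w+1$, whose relative error is $O(1/w)$ uniformly down to $h=0$, and we extend it to longer horizons. In Section 3, the error is reduced to $O(w^{-N})$ for any $N$. For fixed $h$, this replaces (\ref{FS}) by $O(w^{-N})$ for all $L\ge1$. We then treat the adjusted signed likelihood ratio chart, for which a skewness term must be added to the overshoot correction, and lattice data.

The proof combines the combinatorial lemma of Spitzer (1956) with a local analysis of a Wiener--Hopf factor. Obtaining complete expansions from such a factor is an idea of Borovkov (1962), developed for the maximum of a random walk. The overshoot correction is that of Siegmund (1979); see Blanchet and Glynn (2006) for its higher order terms in the random walk case.

\section{FDP of MA Chart}
Fix $\theta_1>0$ in $\Theta$ and write $h=c'(\theta)$ with $0<\theta\le\theta_1$. Put $\sigma^2=c''(\theta)$, $\kappa=c'''(0)$ and
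\[
r=\sqrt{2w(\theta h-c(\theta))},\quad u=\theta\sigma\sqrt w,\quad r^*=r+\frac1r\ln\frac ur,\quad \zeta(\theta)=\sqrt{c(\theta)-2c(\theta/2)} .
\]
Let $S_k,S_k',S_k^\theta$ be independent random walks with step densities $f_0,f_0,f_\theta$. With $D_k=S_k-S_k'$ and $\tau_+=\inf\{k\ge1:D_k>0\}$, the mean overshoot is $\rho_+=ED_{\tau_+}^2/(2ED_{\tau_+})$. Define $B_0=1$ and
\begin{equation}\label{rec}
d_k(\theta)=P(S_k^\theta>S_k')-P(S_k^\theta<S_k'),\qquad B_n(\theta)=\frac1n\sum_{k=1}^nd_k(\theta)B_{n-k}(\theta).
\end{equation}
Let $\psi(x)=x\Phi(x)+\phi(x)$, where $\Phi$ and $\phi$ are the standard normal distribution and density functions. For $1\le n\le w$, set $x=\zeta(\theta)\sqrt{2n}$, $\beta=\sqrt{n/(2w)}$, $\gamma=\sqrt{1-\beta^2}$ and
\[
\Gamma_n=\frac1{\psi(x)}\left\{\gamma\psi\Big(\frac x\gamma\Big)+\frac1{\sqrt w}\left[\rho_+\beta\,\Phi\Big(\frac x\gamma\Big)-\frac{\kappa\beta^3x}{12\gamma^3}\,\phi\Big(\frac x\gamma\Big)\right]\right\}.
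\]
Finally, put
\begin{equation}\label{q}
q_0=1-\Phi(r^*),\qquad q_n=\frac{\phi(r)}uB_n(\theta)\Gamma_n\quad(1\le n\le w),\qquad \lambda_L=\sum_{n=0}^{L-1}q_{\min(n,w)} .
\end{equation}

\noindent{\bf Theorem 1.} {\it As $w\to\infty$, the following hold uniformly in $0<\theta\le\theta_1$.

(a) Uniformly in $0\le n\le w$ and $1\le L\le w+1$,
\begin{equation}\label{main}
P_0^*(\tau_{MA}=n+1)=q_n\big(1+O(w^{-1})\big),\qquad P_0^*(\tau_{MA}\le L)=\lambda_L\big(1+O(w^{-1})\big).
\end{equation}

(b) Uniformly in $L\ge1$,
\begin{equation}\label{long}
P_0^*(\tau_{MA}\le L)=(1-e^{-\lambda_L})\big(1+O(w^{-1}+(1+r)\phi(r))\big),
\end{equation}
and $E_0^*\tau_{MA}=1/q_w$ with the same relative error.}

\medskip
\noindent{\em Proof.} Write $P$, $\tau$ for $P_0^*$, $\tau_{MA}$, and put $Y_t=w\bar X_{t;w}$, $a=wh$, $\eps=w^{-1/2}$ and $m(z)=Ee^{zX_1}$. For use in Section 3 we carry an arbitrary integer $N\ge1$; the theorem needs only $N=1$. Positive constants $C,\eta$ may change from line to line. They and all implied constants depend only on $f_0,\theta_1,N$. The notation $A\asymp B$ means $\eta\le A/B\le C$.

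\medskip
\noindent{\em Step 1. An exact transform.} For $0\le n\le w$ let $M_n=\max_{1\le t\le n+1}Y_t$. The $n$ observations that leave the window during this time are distinct from the $n$ that enter it. Hence $M_n$ is distributed as $S_n'+\max_{0\le k\le n}D_k$ plus an independent sum of $w-n$ observations, and
\[
Ee^{zM_n}=m(z)^{w-n}\mu_n(z),\qquad \mu_n(z)=E\exp\big(z(S_n'+\max_{0\le k\le n}D_k)\big).
\]
Spitzer's lemma says that, for real $y_1,\dots,y_n$ and a uniform random permutation $\pi$, the variable $\max_{0\le k\le n}\sum_{i\le k}y_{\pi(i)}$ has the same law as the sum, over the cycles $I$ of $\pi$, of $(\sum_{i\in I}y_i)^+$. Apply it to the steps of $D$, conditionally on the steps of both walks. Since $S_n'$ is invariant under permutations, a cycle of length $k$ contributes to $\mu_n(z)$ the factor
\[
a_k(z)=Ee^{z\max(S_k,S_k')}=2E[e^{zS_k};D_k>0]+E[e^{zS_k};D_k=0].
\]
The cycle index formula gives
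\begin{equation}\label{spitzer}
\sum_{n\ge0}\mu_n(z)s^n=\exp\sum_{k\ge1}a_k(z)\frac{s^k}k .
\end{equation}
A change of measure shows that $d_k(\theta)=a_k(\theta)/m(\theta)^k-1$. We use this to extend $d_k$ and $B_n$ to complex $z$ with $m(z)\ne0$. The recursion (\ref{rec}) is equivalent to $\sum B_ns^n=\exp\sum d_ks^k/k$, so $\mu_n/m^n=B_0+\dots+B_n$. Thus, for $1\le n\le w$,
\begin{equation}\label{exact}
\frac{Ee^{zM_n}-Ee^{zM_{n-1}}}z=m(z)^wg_n(z),\qquad g_n(z)=\frac{B_n(z)}z .
\end{equation}
The function $g_n$ is analytic at $0$, since $d_k(0)=0$.

\medskip
\noindent{\em Step 2. Fourier estimates.} For $\vartheta$ in a compact subset of $\Theta$,
\begin{equation}\label{cramer}
|m(\vartheta+it)|\le m(\vartheta)\exp(-\eta\min(t^2,1)).
\end{equation}
Indeed, all these tilted laws dominate a fixed multiple of the baseline law conditioned on a large bounded interval, and that law satisfies Cram\'er's condition.

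Let $V$ be an independent uniform variable on $[0,e^{-k}]$. Then $a_k(z)$ differs from $2E[e^{zS_k};D_k+V>0]$ by at most $2m(\Re z)^k\sup_yP(|S_k'-y|\le e^{-k})$. By Esseen's concentration inequality, the supremum is at most $Ce^{-k}\int_{|t|\le e^k}|m(it)|^kdt=O(e^{-\eta k})$. For small fixed $\xi_0>0$, Laplace inversion therefore gives
\begin{equation}\label{ak}
a_k(z)=\frac1{\pi i}\int_{\Re\xi=\xi_0}[m(z+\xi)m(-\xi)]^k\,Ee^{\xi V}\frac{d\xi}\xi+O\big(m(\Re z)^ke^{-\eta k}\big),
\end{equation}
where $\int|Ee^{\xi V}|\,|d\xi/\xi|=O(k)$.

Fix $t_0>0$ and let $z=\theta+it$ with $|t|\ge t_0$. One of $|\Im(z+\xi)|$ and $|\Im\xi|$ is at least $t_0/2$. Taking $\xi_0$ small, we get $|a_k(z)|\le Cm(\theta)^ke^{-\eta k}$ from (\ref{cramer}). Cauchy's inequality applied to (\ref{spitzer}) gives a bound of the same form for $\mu_n$. Hence
\begin{equation}\label{tail}
|Ee^{(\theta+it)M_n}|\le Cm(\theta)^we^{-\eta w},\qquad |t|\ge t_0,\quad 0\le n\le w .
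\end{equation}

\noindent{\em Step 3. The function $g_n$ near the origin.} The function $\zeta$ extends analytically to a neighborhood of $0$, with $\zeta(z)=z/2+\kappa z^2/8+O(z^3)$. We show that there are $\theta_0>0$ and analytic functions $p,p_1,p_2,\dots$ such that, uniformly in $n\ge1$ and complex $|z|\le3\theta_0$,
\begin{equation}\label{gn}
g_n(z)=\sqrt{\frac2n}\left\{p(z)\psi(X)+\phi(X)\left[\sum_{j=1}^{N-1}\frac{p_j(z)}{n^j}+O(n^{-N})\right]\right\},\qquad X=\zeta(z)\sqrt{2n},
\end{equation}
and
\begin{equation}\label{p}
p(z)=1+(\kappa/4-\rho_+)z+O(z^2).
\end{equation}

In (\ref{ak}) put $v=\xi+z/2$, and change the variable from $v$ to $\omega$ by
\[
\omega^2=c(z/2+v)+c(z/2-v)-2c(z/2).
\]
For a small fixed $\delta$ and $|z|,|\omega|\le3\delta$, this defines $v=v(\omega)$, odd in $\omega$ and analytic in $(z,\omega)$, with $|v'-1|\le0.1$. Writing $\zeta=\zeta(z)$, we have $v(\zeta)=z/2$. Take $\xi_0$ and $|z|$ small in terms of $\delta$. By (\ref{cramer}), the part $|\Im\xi|>\delta$ of (\ref{ak}) is exponentially small. On the rest, $Ee^{\xi V}=1+O(e^{-k})$. The end points of the path in the $\omega$ plane can be joined to $\pm i\delta$ within $\{\Re\omega^2\le-\delta^2/2\}$. So there is $\eta_0\in(0,\delta^2)$ such that, for all small $z$,
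\[
(1+d_k(z))e^{k\zeta^2}=\frac1{\pi i}\int_{\mathcal K}e^{k\omega^2}\frac{v'(\omega)\,d\omega}{v(\omega)-z/2}+O(e^{-\eta_0k}),
\]
where $\mathcal K$ runs from $-i\delta$ to $i\delta$ on the right of $\pm\zeta$. Fix $\delta_1>0$ with $9\delta_1^2<\eta_0$ and restrict $z$ so that $|\zeta|\le\delta_1/4$. Take for $\mathcal K$ the imaginary segment, indented to the right along $|\omega|=\delta_1/2$.

Replace $\omega$ by $-\omega$ and move the reflected path back to $\mathcal K$ across the pole $-\zeta$. The main term becomes $2e^{k\zeta^2}-(\pi i)^{-1}\int_{\mathcal K}e^{k\omega^2}v'\,d\omega/(v+z/2)$. Averaging the two expressions and integrating by parts, we find
\[
\frac{d_k(z)e^{k\zeta^2}}k=\frac1{2\pi i}\int_{\mathcal K}e^{k\omega^2}\ell(\omega)\,2\omega\,d\omega+O(e^{-\eta_0k}),\qquad \ell(\omega)=\ln\frac{v(\omega)+z/2}{v(\omega)-z/2}.
\]
Thus $\mathcal B(s)=\sum_nB_n(z)e^{n\zeta^2}s^n$ satisfies
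\[
\ln\mathcal B(s)=\frac1{2\pi i}\int_{\mathcal K}\frac{se^{\nu^2}}{1-se^{\nu^2}}\,\ell(\nu)\,2\nu\,d\nu+\Omega_0(z,s),
\]
where $\Omega_0$ is analytic for $|s|<e^{\eta_0}$. This continues $\mathcal B$ analytically to that disc with the sets $[1,\infty)$ and $\{|\ln s|\le\delta_1^2/4\}$ removed.

Let $s=e^{-\omega^2}$ with $\Re\omega>0$ and $\delta_1/2<|\omega|\le3\delta_1$. Move $\mathcal K$ to the right half of the circle $|\nu|=\delta$. The only pole crossed is $\nu=\omega$, with residue $-\ell(\omega)$. Hence
\begin{equation}\label{factor}
\ln\mathcal B(e^{-\omega^2})=\ell(\omega)+\Omega(z,\omega^2),
\end{equation}
where $\Omega$ is analytic for small $z$ and all $|\omega|\le3\delta_1$, and $\Omega(0,\cdot)=0$.

We next identify $\partial_z\Omega(0,0)$. Differentiating (\ref{factor}) at $z=0$ gives
\[
\sum_{k\ge1}\frac{s^k}kED_k^+=\frac1v+\partial_z\Omega(0,\omega^2),\qquad s=e^{-\omega^2}=\frac1{Ee^{vD_1}},
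\]
which by analyticity holds for all $0<\omega<3\delta_1$. Let $H=D_{\tau_+}$; like $D_1$, it has a finite exponential moment. The ladder identity (Feller (1971), Section XVIII.3) reads
\[
-\ln\big(1-E[s^{\tau_+}e^{itH}]\big)=\sum_{k\ge1}\frac{s^k}kE[e^{itD_k};D_k>0].
\]
It shows that $\sum s^kED_k^+/k=E[Hs^{\tau_+}]/(1-Es^{\tau_+})$. Wald's identity $E[s^{\tau_+}e^{vH}]=1$ gives $1-Es^{\tau_+}=vE[Hs^{\tau_+}]+v^2EH^2/2+o(v^2)$ as $v\downarrow0$. So the sum is $1/v-\rho_++o(1)$, and $\partial_z\Omega(0,0)=-\rho_+$.

By (\ref{factor}), $\mathcal B(e^{-\omega^2})=T(z,\omega)(\omega+\zeta)/(\omega-\zeta)$, where
\[
T(z,\omega)=e^{\Omega(z,\omega^2)}\,\frac{v(\omega)+v(\zeta)}{\omega+\zeta}\,\frac{\omega-\zeta}{v(\omega)-v(\zeta)} .
\]
Since $v$ is odd, $T$ is analytic for $|\omega|\le3\delta_1$, $T(0,\omega)=1$, and $T(z,\zeta)=1-\rho_+z+O(z^2)$. So $p(z)=2\zeta T(z,\zeta)/z$ satisfies (\ref{p}), and
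\[
2\omega\,\frac{\mathcal B(e^{-\omega^2})-1}z=\frac{2\zeta p(z)}{\omega-\zeta}+W(z,\omega)
\]
with $W$ analytic. Setting $\omega=0$ in the expression of the left side through $T$ gives $W(z,0)=2p(z)$.

Now apply Cauchy's formula to $(\mathcal B(s)-1)/z$. Use the contour formed by the curve $s=e^{-\omega^2}$, $\omega=\delta_1+iy$, $|y|\le2\delta_1$, and the longer arc of $|s|=e^{3\delta_1^2}$ between its ends. The removed sets lie outside this contour. For $n\ge1$ we obtain
\[
g_n(z)e^{n\zeta^2}=\frac1{2\pi i}\int_{\delta_1-2i\delta_1}^{\delta_1+2i\delta_1}e^{n\omega^2}\left[\frac{2\zeta p(z)}{\omega-\zeta}+W(z,\omega)\right]d\omega+O(e^{-3n\delta_1^2}).
\]
With an error of the same order, the first term may be integrated over the whole line $\Re\omega=\delta_1$, which gives $2\zeta p(z)e^{n\zeta^2}\Phi(X)$. The second may be moved to the imaginary axis, where Taylor expansion of $W$ gives
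\[
\frac1{2\pi}\int_{-2\delta_1}^{2\delta_1}e^{-ny^2}W(z,iy)\,dy=\frac1{\sqrt{\pi n}}\left[\sum_{j=0}^{N-1}\frac{p_j(z)}{n^j}+O(n^{-N})\right],\quad p_j=\frac{(-1)^j\partial_\omega^{2j}W(z,0)}{2\cdot4^jj!}.
\]
As $p_0=p$, this proves (\ref{gn}). We decrease $\theta_0$ so that $\theta_0<\theta_1$ and
\begin{equation}\label{small}
|2\zeta'(z)-1|,\ |c''(z)-1|,\ |p(z)-1|\le0.01\qquad(|z|\le3\theta_0).
\end{equation}

\noindent{\em Step 4. Bounds for $g_n$ and $\Gamma_n$.} We have $1-d_k(z)=Ee^{z\min(S_k,S_k')}/m(z)^k$, and the numerator is at most $m(\Re z/2)^{2k}$ in modulus when $\Re z>0$. Since $2c(\theta/2)<c(\theta)$, it follows that $|1-d_k(z)|\le e^{-\eta k}$ on a complex neighborhood of $[\theta_0,\theta_1]$. There $(1-s)\sum B_ns^n=\exp(-\sum(1-d_k)s^k/k)$ is analytic beyond $|s|=1$. Hence
\begin{equation}\label{G}
B_n(z)=G(z)+O(e^{-\eta n}),\qquad A_L(z):=\sum_{n=0}^{L-1}B_n(z)=G(z)(L+J(z))+O(e^{-\eta L}),
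\end{equation}
where $G=\exp(-\sum_k(1-d_k)/k)$ and $J=\sum_k(1-d_k)$.

Next,
\begin{equation}\label{size}
g_n(\theta)\asymp\theta+n^{-1/2}\asymp(1+x)/\sqrt n\qquad(n\ge1,\ 0<\theta\le\theta_1).
\end{equation}
For large $n$ this follows from (\ref{gn}) and (\ref{G}). For each remaining $n$, $g_n(\theta)\ge d_n(\theta)/(n\theta)$, which extends to a positive continuous function on $[0,\theta_1]$.

The derivative of $\gamma\psi(x/\gamma)$ in $\beta^2$ is $-\phi(x/\gamma)/(2\gamma)$. So $\Gamma_n-1=O(\beta^2\phi(x)+\eps\beta/(1+x))$. Since $x\asymp\beta r$, $r=O(\sqrt w)$ and $\gamma^2\ge1/2$, we get
\begin{equation}\label{Gam}
\Gamma_n\asymp1,\qquad \Gamma_n-1=O(\min(n/w,r^{-2})).
\end{equation}
We shall also use the elementary bound, valid for all complex $X$ and $j\ge0$,
\begin{equation}\label{psi}
|\psi^{(j)}(X)|\le C_j(1+|X|)(1+|\Im X|)^{j+1}e^{(\Im X)^2/2}.
\end{equation}
Note that $\psi'=\Phi$ and $\psi''=\phi$. For the $X$ of (\ref{gn}), (\ref{small}) gives $(\Im X)^2/2\le0.26\,n(\Im z)^2$.

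\medskip
\noindent{\em Step 5. Inversion.} Let $z=\theta+it$. By (\ref{gn}), (\ref{small}) and (\ref{psi}) for $\theta\le\theta_0$, and by (\ref{G}) for $\theta>\theta_0$, there is a small $t_0>0$ such that
\begin{equation}\label{mid}
|m(z)^wg_n(z)|\le Cm(\theta)^we^{-\eta wt^2}\qquad(|t|\le t_0,\ 1\le n\le w).
\end{equation}
Let $V$ now be uniform on $[0,e^{-w}]$. Then $P(M_n>a)$ lies between the two numbers
\[
P(M_n\pm V>a)=\frac1{2\pi}\int_{-\infty}^\infty Ee^{z(M_n-a)}\,Ee^{\pm zV}\frac{dt}z .
\]
For $|t|\ge t_0$ use (\ref{tail}). For $|t|\le t_0$ use $(Ee^{\pm zV}-1)/z=O(e^{-w})$ and $|Ee^{zM_n}|\le(n+1)m(\theta)^w$. Since $m(\theta)^we^{-\theta a}=e^{-r^2/2}$,
\begin{equation}\label{inv}
P(M_n>a)=\frac1{2\pi}\int_{-t_0}^{t_0}Ee^{z(M_n-a)}\frac{dt}z+O(e^{-r^2/2-\eta w}).
\end{equation}

For $n=0$ we follow Lugannani and Rice (1980). Substitute $(\nu-\hat\nu)^2/2=c(z)-c(\theta)-(z-\theta)h$, where $\hat\nu=\eps r$. Then $dz/z=(1/\nu+\chi(\nu))d\nu$, with $\chi(\hat\nu)=\sqrt w(1/u-1/r)$. Since $z=0$ corresponds to $\nu=0$, the function $\chi$ is analytic and uniformly bounded on a disc of fixed radius about $\hat\nu$. Integration along $\Re\nu=\hat\nu$ gives $P(\tau=1)=q_0^{(N)}+O(\phi(r)w^{-N-1/2})$, where
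\begin{equation}\label{LR}
q_0^{(N)}=1-\Phi(r)+\phi(r)\sum_{j=0}^{N-1}\frac{(-1)^j\chi^{(2j)}(\hat\nu)}{2^jj!\,w^{j+1/2}} .
\end{equation}
Also $r^*-r=O(\eps)$, so $q_0\asymp\phi(r)/(1+r)$ and
\[
\Phi(r^*)-\Phi(r)=\phi(r)\int_0^{r^*-r}e^{-ry-y^2/2}dy=\phi(r)\Big(\frac1r-\frac1u+O(\eps^3)\Big).
\]
This proves the first relation in (\ref{main}) for $n=0$.

For $n\ge1$, $P(\tau=n+1)=P(M_n>a)-P(M_{n-1}>a)$. Put $z=\theta+i\eps y/\sigma$ and
\[
\Lambda(\eps,y)=\exp\Big(\frac{c(z)-c(\theta)-(z-\theta)h}{\eps^2}+\frac{y^2}2\Big),\qquad I(F)=\int_{|y|\le\ln w}\Lambda(\eps,y)F(z)\phi(y)\,dy .
\]
By (\ref{exact}), (\ref{mid}) and (\ref{inv}),
\begin{equation}\label{I}
P(\tau=n+1)=\frac{\phi(r)}{\sigma\sqrt w}\big\{I(g_n)+O(w^{-N-1})\big\}.
\end{equation}

\noindent{\em Step 6. Expansion of $I(g_n)$.} Let $\mathcal L_jF(\theta)$ be the integral against $\phi(y)\,dy$ of the coefficient of $\eps^{2j}$ in $\Lambda(\eps,y)F(z)$. In particular $\mathcal L_0F=F$. The coefficients of odd powers of $\eps$ are odd polynomials in $y$. For $|y|\le\ln w$, the derivatives of $\Lambda(\cdot,y)$ on $[0,\eps]$ are bounded by polynomials in $|y|$. Suppose that $|F^{(j)}(z)|\le Ae^{y^2/3}$ for $j\le2N$ and $|y|\le\ln w$. Then Taylor's formula in $\eps$ gives
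\begin{equation}\label{outer}
I(F)=\sum_{j=0}^{N-1}w^{-j}\mathcal L_jF(\theta)+O(Aw^{-N}).
\end{equation}
For $\theta>\theta_0$ this applies to $F=g_n$ with $A=C$. Together with (\ref{size}) and (\ref{Gam}), it proves the first relation in (\ref{main}) in that range.

Let $\theta\le\theta_0$. Write $g_n=\hat g_n+e_n$, where $\hat g_n$ is (\ref{gn}) without its remainder. Then $|e_n(z)|\le Cn^{-N-1/2}e^{0.26n(\Im z)^2}$. Cauchy's inequality on circles of radius $\theta_0/\sqrt n$ shows that (\ref{outer}) applies to $F=e_n$ with $A=Cn^{-1/2}$.

The function $\hat g_n$ can vary on the same scale as the Gaussian weight, so we expand it differently. We have
\[
X=x+2\beta\,\frac{\zeta(z)-\zeta(\theta)}\eps=x+i\beta_\theta y+\eps\beta\frac{\zeta''(\theta)}{\sigma^2}(iy)^2+\cdots,\qquad \beta_\theta=\frac{2\beta\zeta'(\theta)}\sigma .
\]
Hold $x,\beta,\theta,n$ fixed, and let $H_j$ be the integral against $\phi(y)\,dy$ of the coefficient of $\eps^j$ in $\Lambda(\eps,y)\sqrt{n/2}\,\hat g_n(z)$. As the expansion variable runs over $[0,\eps]$, (\ref{small}) gives $|X-x|\le C|y|$ and $(\Im X)^2\le0.52y^2$. By (\ref{psi}), each derivative in this variable is $O((1+x)e^{y^2/3})$. Hence
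\begin{equation}\label{inner}
I(\hat g_n)=\sqrt{2/n}\,\Big\{\sum_{j=0}^{2N-1}\eps^jH_j+O((1+x)w^{-N})\Big\}.
\end{equation}
By (\ref{size}), the remainders for both $e_n$ and $\hat g_n$ are $O(g_n(\theta)w^{-N})$.

Let $Z$ be standard normal. For real $t$, $E\psi(x+tZ)=\sqrt{1+t^2}\,\psi(x/\sqrt{1+t^2})$. Both sides are analytic in $|t|<1$, and $\beta_\theta^2\le0.52$. So
\[
\Psi(x):=E\psi(x+i\beta_\theta Z)=\sqrt{1-\beta_\theta^2}\;\psi\Big(x\big/\sqrt{1-\beta_\theta^2}\Big).
\]
By Gaussian integration by parts, each $H_j$ is a finite linear combination of $\Psi$ and its derivatives at $x$. For $N=1$, $H_0=p(\theta)\Psi$ and
\[
H_1=\frac{p(\theta)c'''(\theta)}{6\sigma^3}(3\beta_\theta\Psi'-\beta_\theta^3\Psi''')-\frac{p'(\theta)}\sigma\beta_\theta\Psi'+\frac{p(\theta)\beta\zeta''(\theta)}{\sigma^2}(\beta_\theta^2\Psi'''-\Psi').
\]
Both $2\zeta'(\theta)$ and $\sigma$ equal $1+\kappa\theta/2+O(\theta^2)$, so $\beta_\theta=\beta(1+O(\theta^2))$. With (\ref{p}) and $\zeta''(0)=\kappa/4$, this gives
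\[
H_1=p(\theta)\big(\rho_+\beta\Psi'+\kappa\beta^3\Psi'''/12\big)+O(\theta\beta).
\]
Here $\eps\theta\beta=O(x/w)$. Replacing $\beta_\theta$ by $\beta$ in $\Psi,\Psi',\Psi'''$ changes them by $O(\beta^2\theta^2(1+x)^3\phi(x))=O(1/w)$. Therefore
\[
I(g_n)=\hat g_n(\theta)\Gamma_n+e_n(\theta)+O(g_n(\theta)/w).
\]
By (\ref{Gam}), $e_n(\theta)(\Gamma_n-1)=O(n^{-3/2}\cdot n/w)=O(g_n(\theta)/w)$. So $I(g_n)=g_n(\theta)\Gamma_n(1+O(1/w))$, and (\ref{I}) gives the first relation in (\ref{main}). The second follows by summation.

\medskip
\noindent{\em Step 7. Long horizons.} The bounds in this step are of the type used by Janson (1984) and Glaz and Naus (1991). They rest on the inequality of Harris (1960): two decreasing events in independent variables are nonnegatively correlated.

Put $Q_t=P(\tau>t)$, with $Q_t=1$ for $t\le0$, and let $\alpha=1-Q_w$ and $q=P(\tau=w+1)$. By stationarity $P(\tau=t)$ is nonincreasing, so $wq\le\alpha$. Part (a) and (\ref{size}) give $\alpha=O((1+r)\phi(r))$. For $t>w$ the event
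\[
\mathcal A_t=\{Y_t>a,\ Y_j\le a\text{ for }t-w\le j<t\}
\]
has probability $q$, and $\{\tau=t\}=\mathcal A_t\cap\{\tau>t-w-1\}$. Given $(X_i)_{i>t-w}$, both events on the right are decreasing in the other observations, and the second does not depend on the conditioning. Hence $P(\tau=t)\ge qQ_{t-w-1}\ge qQ_{t-1}$. On the other hand, $\mathcal A_t$ is independent of $\{\tau>t-2w\}$, so $P(\tau=t)\le qQ_{t-2w}$. Harris' inequality also gives $Q_{t-1}\ge Q_{t-2w}Q_w^2$. Thus
\begin{equation}\label{haz}
qQ_{t-1}\le P(\tau=t)\le qQ_{t-1}/(1-\alpha)^2\qquad(t>w).
\end{equation}
If $\alpha\le1/4$, then (a) and (\ref{haz}) give $-\ln Q_L=\lambda_L(1+O(w^{-1}+\alpha))$ for all $L\ge1$. This implies (\ref{long}), since $(1-e^{-y\lambda})/(1-e^{-\lambda})$ lies between $1$ and $y$. If $\alpha>1/4$, then (\ref{long}) only asserts that $P(\tau\le L)=O(\min(\lambda_L,1))$, which is clear from (a). Finally, summing (\ref{haz}) over $t>w$ gives $(1-\alpha)^3\le qE\tau\le1-\alpha+wq\le1$. \qed

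\medskip
\noindent{\bf Remark.} The term $(1+r)\phi(r)$ in (\ref{long}) is $O(1/w)$ once $r^2\ge3\ln w$, and it is exponentially small in $w$ for fixed $h>0$. When $r$ stays bounded and $L>w+1$, it is of the order of the FDP of one window and does not tend to zero.

\section{Generalizations}
We now carry the expansion to all orders, and then apply it to the likelihood ratio chart and to lattice data.

\subsection{Expansion to All Orders}
Let $q_0^{(N)}$ be as in (\ref{LR}). For $1\le n\le w$, in the notation of Step 6, put
\[
q_n^{(N)}=\frac{\phi(r)}{\sigma\sqrt w}\left\{\sum_{j=0}^{N-1}\frac{\mathcal L_j(g_n-\hat g_n)(\theta)}{w^j}+\sqrt{\frac2n}\sum_{j=0}^{2N-1}\frac{H_j}{w^{j/2}}\right\},
\]
where $\hat g_n$ and the $H_j$ are replaced by $0$ if $\theta>\theta_0$. The $\mathcal L_j$ are the usual saddlepoint differential operators. For instance, with $c_j=c^{(j)}(\theta)$,
\[
\mathcal L_1F=-\frac{F''}{2c_2}+\frac{c_3F'}{2c_2^2}+\Big(\frac{c_4}{8c_2^2}-\frac{5c_3^2}{24c_2^3}\Big)F .
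\]

\noindent{\bf Theorem 2.} {\it Fix $N\ge1$. Theorem 1 remains true when $q_n$ is replaced by $q_n^{(N)}$ and the error $w^{-1}$ by $w^{-N}$. Moreover, let $F_L(z)=A_L(z)/z$, with $A_L$ as in (\ref{G}). Then, uniformly in $L\ge1$ and in $\theta$ from a fixed compact subset of $(0,\theta_1]$,
\begin{equation}\label{all}
-\ln P_0^*(\tau_{MA}>L)=\frac{\phi(r)}{\sigma\sqrt w}\left\{\sum_{j=0}^{N-1}\frac{\mathcal L_jF_L(\theta)}{w^j}\right\}\big(1+O(w^{-N})\big).
\end{equation}}

\noindent{\em Proof.} Equations (\ref{LR})--(\ref{inner}) and (\ref{size}) give $P(\tau=n+1)=q_n^{(N)}(1+O(w^{-N}))$ for $0\le n\le w$, and Step 7 is unchanged. For (\ref{all}), choose $\theta_0$ below the compact set. Then (\ref{I}) and (\ref{outer}) also apply to $g_0(z)=1/z$. The number $\alpha$ is exponentially small, and by (\ref{G}) and Cauchy's inequality so are $g_n-g_w$ and its derivatives for $n>w$. Now sum over $n<L$, use (\ref{haz}), and note that $F_L(\theta)\asymp L$. \qed

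\medskip
\noindent{\bf Remark.} Since $1-d_k(\theta)=E\exp(-\theta(S_k^\theta-S_k')^+)$, the Poisson mean of Fang and Siegmund (2016) is $LG(\theta)\phi(r)/u$. So the case $N=1$ of (\ref{all}) already improves (\ref{FS}) to $O(1/w+1/L)$ for their own approximation. Neither term can be reduced for that approximation, as the next example shows.

\medskip
\noindent{\bf Example 1.} (Rate change) Let $X_i+1$ be standard exponential, so that $h=\theta/(1-\theta)$, $\rho_+=1$ and $\kappa=2$. By the ladder identity, $\sqrt{G(\theta)}=P(S_k^\theta>S_k'\text{ for all }k\ge1)$. This is the idle probability $\theta$ of an M/M/1 queue with load $1-\theta$.

Merging two Poisson processes shows that $P(S_k^\theta<S_k')$ is the probability that a simple random walk with upward probability $(1-\theta)/(2-\theta)$ is positive at time $2k-1$. That walk visits $j>0$ on average $(1-\theta)^j(2-\theta)/\theta$ times. Summing over odd $j$, we get
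\[
G(\theta)=\theta^2,\qquad J(\theta)=2(1-\theta)/\theta^2,\qquad F_L(z)=Lz+2/z-2+O(e^{-\eta L}).
\]
Relative to $LG\phi(r)/u$, the first corrections in (\ref{all}) are $J/L$ and $((1-\theta)/\theta-1/12)/w$. Theorem 1 of Wu (2022) has $\theta he^{-\rho_+\theta}$ in place of $G(\theta)$. For fixed $h$ this constant is too large by the factor $e^{-\theta}/(1-\theta)$.

Let $f$ and $\bar F$ be the density and tail of the gamma distribution with shape $w$. The series in (\ref{all}) for $Lz+2/z-2$ is the saddlepoint series of
\[
\lambda=-Lf'(y)+2\bar F(y)-2f(y),\qquad y=w(1+h).
\]
For $w=20$, $h\sqrt w=3.10$ and $L=10,20,30$, the values of $1-e^{-\lambda}$ are $0.0124$, $0.0205$, $0.0285$. The simulated FDPs in Table 1 of Wu (2022), from 10,000 replications, are $0.0124$, $0.0199$, $0.0302$.

\subsection{Adjusted Signed Likelihood Ratio (LR) Chart}
Regard $r,u,r^*$ as functions of $\theta\in\Theta$, with $r$ given the sign of $\theta$. The adjusted signed LR statistic of Barndorff-Nielsen (1986) is $R_t^*=r^*(\hat\theta_t)$, where $\hat\theta_t$ is the maximum likelihood estimate from the current window. To make it always defined, we maximize over a compact interval in $\Theta$ that contains $[0,\theta_1]$ in its interior. The chart proposed by Wu (2022) stops at
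\[
\tau_{LR}=\inf\{t\ge1:R_t^*>b\}.
\]

\noindent{\bf Theorem 3.} {\it For large $w$ and $1\le b\le r^*(\theta_1)$, the equation $r^*(\theta)=b$ has a unique root in $(0,\theta_1]$, and Theorems 1 and 2 hold for $\tau_{LR}$ with this $\theta$. In particular, uniformly in $b$ and $1\le L\le w+1$,
\begin{equation}\label{Rstar}
P_0^*(\tau_{LR}\le L)=\Big\{1-\Phi(b)+\frac{\phi(b)}r\sum_{n=1}^{L-1}B_n(\theta)\Gamma_n\Big\}\big(1+O(w^{-1})\big).
\end{equation}
Uniformly in $b$ and $w/b^2\le L\le w$,
\begin{equation}\label{skew}
P_0^*(\tau_{LR}\le L)=\frac{Lb\phi(b)}w\exp\Big(-\Big(\rho_++\frac\kappa6\Big)\frac b{\sqrt w}\Big)\Big\{1+O\Big(\frac{b^2}w+\frac w{Lb^2}\Big)\Big\}.
\end{equation}}

\noindent{\em Proof.} The functions $r/\sqrt w$ and $\sqrt w(r^*-r)$ do not depend on $w$ and are real analytic on $\Theta$. The first has a positive derivative, and the second equals $\kappa/6$ at $0$. So for large $w$, $r^*$ is strictly increasing on the compact interval and $r^*(0)<1$. It follows that $\tau_{LR}=\tau_{MA}$ with $h=c'(\theta)$. Since $\phi(b)=\phi(r)(r/u)e^{-(b-r)^2/2}$ and $b-r=O(\eps)$, Theorem 1 gives (\ref{Rstar}).

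For $\theta>\theta_0$, the ratio $b^2/w$ is bounded below and (\ref{skew}) follows from (\ref{size}). For $\theta\le\theta_0$, (\ref{gn}) and $0\le\psi(x)-x\le\phi(x)$ give
\[
G(\theta)=2\theta\zeta(\theta)p(\theta),\qquad |B_n(\theta)-G(\theta)|\le C\theta n^{-1/2}e^{-n\zeta(\theta)^2}.
\]
The last bound has a uniformly bounded sum over $n$. By (\ref{Gam}), the sum in (\ref{Rstar}) is $(LG(\theta)+O(1))(1+O(b^{-2}))$. Now
\[
G(\theta)=\theta^2\big(1+(\kappa/2-\rho_+)\theta+O(\theta^2)\big),\qquad r^2/w=\theta^2\big(1+2\kappa\theta/3+O(\theta^2)\big),
\]
so $wG(\theta)/r^2=1-(\rho_++\kappa/6)\theta+O(\theta^2)$. It remains to insert $\theta=b/\sqrt w+O(b^2/w)$ and $r/b=1+O(b^{-2})$. \qed

\medskip
\noindent{\bf Remark.} The final approximation in Theorem 2 of Wu (2022) is the main term of (\ref{skew}) without $\kappa/6$. For $L=w$ and $w^{1/6}\ll b\ll w^{1/2}$, the remainder in (\ref{skew}) is $o(b/\sqrt w)$. So although $R_t^*$ removes the skewness of a single window, skewness enters the FDP at the same order as the overshoot. In Example 1, the coefficient $1$ becomes $4/3$.

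\medskip
\noindent{\bf Example 2.} (Variance change) Let $X_i=(Z_i^2-1)/\sqrt2$ with $Z_i$ standard normal. The density is unbounded, which our assumptions allow. The recursion (\ref{rec}) needs only the $F$ distribution, since
\[
d_k(\theta)=2P(F_{k,k}>1-\sqrt2\,\theta)-1 .
\]
Here $\kappa=2\sqrt2$, so (\ref{skew}) adds $0.471$ to $\rho_+$.

\subsection{Lattice Observations}
Suppose that, in place of Cram\'er's condition, $X_1$ is lattice with maximal span $\Delta$, as for standardized Poisson or binomial counts. We place $wh$ midway between two neighboring points of the lattice of $Y_t$, and write $\tilde z=(2/\Delta)\sinh(\Delta z/2)$.

\medskip
\noindent{\bf Theorem 4.} {\it In the lattice case, Theorems 1 and 2 hold with $u=\tilde\theta\sigma\sqrt w$, $g_n(z)=B_n(z)/\tilde z$, $F_L(z)=A_L(z)/\tilde z$, and with $\chi$ defined by $dz/\tilde z=(1/\nu+\chi(\nu))d\nu$.}

\medskip
\noindent{\em Proof.} The bound (\ref{cramer}) holds for $|t|\le\pi/\Delta$, and $|m(\vartheta+it)|$ has period $2\pi/\Delta$ in $t$. No smoothing is needed. Expanding the kernels in geometric series gives the exact formulas
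\begin{align*}
a_k(z)&=\frac1{\pi i}\int_{\xi_0-i\pi/\Delta}^{\xi_0+i\pi/\Delta}[m(z+\xi)m(-\xi)]^k\,\frac\Delta2\coth\frac{\Delta\xi}2\,d\xi,\\
P(M_n>a)&=\frac1{2\pi}\int_{-\pi/\Delta}^{\pi/\Delta}Ee^{z(M_n-a)}\frac{dt}{\tilde z},\qquad z=\theta+it .
\end{align*}
For $t_0\le|t|\le\pi/\Delta$, one of $\Im(z+\xi)$ and $\Im\xi$ is at distance at least $t_0/2$ from $(2\pi/\Delta)\mathbb Z$. This gives (\ref{tail}) in that range, and hence (\ref{inv}) with $\tilde z$ in the denominator.

The kernel $(\Delta/2)\coth(\Delta\xi/2)$ is odd and has residue $1$ at the origin. So Step 3 applies with
\[
\ell(\omega)=\ln\frac{\sinh(\Delta(v(\omega)+z/2)/2)}{\sinh(\Delta(v(\omega)-z/2)/2)} .
\]
This differs from the former $\ell$ by an analytic function that vanishes when $z=0$ and when $\omega=0$. Therefore $\partial_z\Omega(0,0)=-\rho_+$ and $T(z,\zeta)=1-\rho_+z+O(z^2)$ still hold. The factor $z/\tilde z=1+O(z^2)$ is absorbed into $p$ and the $p_j$, which preserves (\ref{gn}) and (\ref{p}). The remaining steps use Cram\'er's condition only through these estimates. \qed

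\section*{References}
\begin{description}
\item[{\rm Arratia, R., Gordon, L., Waterman, M. S., 1990.}] The Erd\H{o}s--R\'enyi law in distribution, for coin tossing and sequence matching. {\em Annals of Statistics} {\bf 18}, 539--570.
\item[{\rm Barndorff-Nielsen, O. E., 1986.}] Inference on full or partial parameters based on the standardized signed log likelihood ratio. {\em Biometrika} {\bf 73}, 307--322.
\item[{\rm Blanchet, J., Glynn, P., 2006.}] Complete corrected diffusion approximations for the maximum of a random walk. {\em Annals of Applied Probability} {\bf 16}, 951--983.
\item[{\rm Borovkov, A. A., 1962.}] New limit theorems in boundary problems for sums of independent terms. {\em Sibirskii Matematicheskii Zhurnal} {\bf 3}, 645--694.
\item[{\rm Chan, H. P., Lai, T. L., 2006.}] Maxima of asymptotically Gaussian random fields and moderate deviation approximations to boundary crossing probabilities of sums of random variables with multidimensional indices. {\em Annals of Probability} {\bf 34}, 80--121.
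\item[{\rm Fang, X., Siegmund, D., 2016.}] Poisson approximation for two scan statistics with rates of convergence. {\em Annals of Applied Probability} {\bf 26}, 2384--2418. arXiv:1403.4692.
\item[{\rm Feller, W., 1971.}] {\em An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley, New York.
\item[{\rm Glaz, J., Naus, J. I., 1991.}] Tight bounds and approximations for scan statistic probabilities for discrete data. {\em Annals of Applied Probability} {\bf 1}, 306--318.
\item[{\rm Harris, T. E., 1960.}] A lower bound for the critical probability in a certain percolation process. {\em Proceedings of the Cambridge Philosophical Society} {\bf 56}, 13--20.
\item[{\rm Janson, S., 1984.}] Bounds on the distributions of extremal values of a scanning process. {\em Stochastic Processes and their Applications} {\bf 18}, 313--328.
\item[{\rm Koml\'os, J., Tusn\'ady, G., 1975.}] On sequences of ``pure heads''. {\em Annals of Probability} {\bf 3}, 608--617.
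\item[{\rm Kozlov, M. V., 2002.}] On the Erd\H{o}s--R\'enyi partial sums: large deviations, conditional behavior. {\em Theory of Probability and its Applications} {\bf 46}, 636--651.
\item[{\rm Lugannani, R., Rice, S., 1980.}] Saddle point approximation for the distribution of the sum of independent random variables. {\em Advances in Applied Probability} {\bf 12}, 475--490.
\item[{\rm Noonan, J., Zhigljavsky, A., 2019.}] Approximations for the boundary crossing probabilities of moving sums of random variables. arXiv:1907.08201.
\item[{\rm Piterbarg, V. I., Kozlov, A. M., 2003.}] On large jumps of a Cram\'er random walk. {\em Theory of Probability and its Applications} {\bf 47}, 719--729.
\item[{\rm Shepp, L. A., 1971.}] First passage time for a particular Gaussian process. {\em Annals of Mathematical Statistics} {\bf 42}, 946--951.
\item[{\rm Siegmund, D., 1979.}] Corrected diffusion approximations in certain random walk problems. {\em Advances in Applied Probability} {\bf 11}, 701--719.
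\item[{\rm Slepian, D., 1961.}] First passage time for a particular Gaussian process. {\em Annals of Mathematical Statistics} {\bf 32}, 610--612.
\item[{\rm Spitzer, F., 1956.}] A combinatorial lemma and its application to probability theory. {\em Transactions of the American Mathematical Society} {\bf 82}, 323--339.
\item[{\rm Wu, Y., 2022.}] Sequential detection of transient signals with exponential family distribution. arXiv:2206.11471.
\end{description}
\end{document}
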